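# Optimal $L_p$ rates for a localized conditional gradient technique in the control of nonlinear first order partial differential systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonconvex optimal control problems for the system $\partial x^i/\partial t_i=f^i(t,x^1,\dots,x^d,u)$, $1\le i\le d$, where $d\ge2$. The control set is compact and convex, and the data have bounded, Lipschitz first derivatives. For $2\le p\le\infty$ we devise a conditional gradient algorithm that finds, within $k$ steps, a control satisfying the first order necessary condition with $L_p$ error $O(k^{-1/\kappa})$. Here $\kappa=p-(p-2)(1-1/p)^d$, and $\kappa=d+2$ for $p=\infty$. No accumulation point is assumed to exist. If the Hamiltonian can be minimized pointwise, a variant does the same for Pontryagin's principle, with $d-1$ in place of $d$ in the exponent. Both rates are optimal among deterministic methods using the same information, for bounds independent of the dimensions of the state and the control.

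## 1. Introduction

This paper concerns the convergence of descent methods for a class of distributed control problems that includes models of chemical reactors. For two independent variables, Kazemi [5, Theorem 6.2] proved that every $L_\infty$ accumulation point of the conditional gradient method with Armijo steps satisfies the first order necessary condition. His argument follows Teo and Wu [10], [12]. The pointwise error $r(u^k)$ in that condition then tends to zero uniformly along a subsequence. As noted in [5], however, such an accumulation point need not exist.

The known results that avoid this hypothesis control the error in the mean. The norm $\|r\|_1$ is the Frank–Wolfe gap, for which Lacoste-Julien [6] obtained the rate $k^{-1/2}$. This is also the optimal dimension-free rate for the gradient norm in smooth nonconvex minimization [1]. The usual descent argument gives the same rate in $L_2$ for pointwise step lengths. Interpolation then gives $k^{-1/p}$ in $L_p$, and nothing in $L_\infty$. For methods based on Pontryagin's principle (cf. [2], [4], [7], [11]), the customary measure of error is also an integral. Ekeland's principle [3] produces controls with uniformly small error, but gives no iteration count.

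We determine the optimal dimension-free rate of deterministic methods for every $p\in[2,\infty]$ and every number $d\ge2$ of independent variables, for data with bounded, Lipschitz first derivatives. For the system of [5] the rates are as follows.

| Condition | Error in $L_p$ | Error in $L_\infty$ |
|---|---|---|
| first order condition | $k^{-1/(4-5/p+2/p^2)}$ | $k^{-1/4}$ |
| Pontryagin's principle, given pointwise minimization of the Hamiltonian | $k^{-1/(3-2/p)}$ | $k^{-1/3}$ |

Both improve on $k^{-1/p}$ for every $p>2$. Our algorithms also retain the conclusion of [5, Theorem 6.2], now for all $L_1$ accumulation points. They differ from the algorithm of [5] by confining steps to suitable unions of coordinate slices. A change is necessary, since Example 7.1 shows that the original algorithm can have $\|r(u^k)\|_\infty\ge c>0$ for all $k$.

The lower bounds use the resisting oracle of Nemirovski and Yudin [8] and the zero-chains of Carmon, Duchi, Hinder and Sidford [1]. Chains inserted into other chains also occur in minimax optimization (cf. [9]). Here the differential system nests them at up to $d+1$ scales, which accounts for the new exponents.

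Section 2 states the problem and Section 3 introduces the two error measures. Sections 4 and 5 estimate the effect of changing a control on a union of slices. Section 6 contains the algorithms and the main theorem, and Section 7 proves sharpness.

## 2. Problem statement

Let $d\ge2$, $G=[0,1]^d$ and $[d]=\{1,\dots,d\}$. Write $t^{(i)}$ for $t=(t_1,\dots,t_d)$ with $t_i$ omitted. The state $z=(x^1,\dots,x^d)$, whose components are vectors, satisfies
$$\frac{\partial x^i}{\partial t_i}=f^i(t,z,u)\ \text{ a.e. in }G,\qquad x^i|_{t_i=0}=\varphi^i(t^{(i)}),\qquad i\in[d].\tag{2.1}$$
Let $\Omega$ be the set of measurable functions $u:G\to U\subset\mathbb R^m$. The cost to be minimized over $\Omega$ is
$$J(u)=\sum_{i=1}^d\int P^i\big(t^{(i)},x^i|_{t_i=1}\big)\,dt^{(i)}.\tag{2.2}$$
For $d=2$ this is the problem of [5], rescaled to the unit square.

Vectors carry the Euclidean norm and matrices the operator norm. We assume that, for some $K\ge1$:

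- **A₁.** $U$ is nonempty, compact and convex, with diameter at most $K$. The $\varphi^i$ are integrable.
- **A₂.** $f=(f^1,\dots,f^d)$ is measurable in $t$ and continuously differentiable in $(z,u)$. For $u\in U$ and all $z$, its Jacobian is bounded by $K$ and is $K$-Lipschitz in $(z,u)$. For some $\zeta\in U$, $f(\cdot,0,\zeta)$ is integrable.
- **A₃.** Each $P^i$ is measurable in $t^{(i)}$ and differentiable in $x^i$, with gradient bounded by $K$ and $K$-Lipschitz. The function $P^i(\cdot,0)$ is integrable.

Assumption A₃ replaces the twice continuous differentiability required in [5] by uniform bounds. Such bounds are used implicitly in [5, Lemma 5.2].

**Notation.** The letter $C$ denotes constants depending only on $K$ and $d$. For $I\subset[d]$, let $A_I$ denote integration over the variables $t_i$, $i\in I$, the result being regarded as a function on $G$. These operators are orthogonal projections in $L_2(G)$, and $A_IA_{I'}=A_{I\cup I'}$. Put
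$$A_i=A_{\{i\}},\qquad M=\sum_{I\ne\emptyset}A_I,\qquad (\Lambda_iw)(t)=\int_0^{t_i}w\,dt_i.$$
For two controls $u,v\in\Omega$ we write $\omega=|u-v|/K$, so that $0\le\omega\le1$. Pointwise statements are meant almost everywhere.

**Lemma 2.1.** *If $w,b\ge0$ are integrable and $w\le b+c\sum_i\Lambda_iw$, then $w\le C'(b+Mb)$, where $C'$ depends only on $c$ and $d$.*

*Proof.* For a multi-index $\alpha$ with support $I$,
$$\Lambda^\alpha b\le A_Ib\Big/\prod_{i\in I}(\alpha_i-1)!.$$
Multinomial coefficients are at most $d^{|\alpha|}$, so
$$\sum_{n\ge0}\Big(c\sum_i\Lambda_i\Big)^nb\le\sum_{I\subset[d]}(cd\,e^{cd})^{|I|}A_Ib .$$
The same estimate shows that $(c\sum_i\Lambda_i)^nw\to0$ in $L_1$. Iterating the hypothesis gives the result. ∎

The convergence of this series also shows, by Picard iteration, that (2.1) has a unique integrable solution $z(u)$.

## 3. The adjoint equations

Let $H(t,z,u,\lambda)=\sum_i\lambda^i\cdot f^i(t,z,u)$. The adjoint state $\lambda(u)$ solves
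$$\frac{\partial\lambda^i}{\partial t_i}=-H_{x^i}(t,z(u),u,\lambda),\qquad \lambda^i|_{t_i=1}=P^i_x\big(t^{(i)},x^i(u)|_{t_i=1}\big).\tag{3.1}$$
By the argument of Section 2 with all variables reversed, it exists, is unique, and satisfies $|\lambda(u)|\le C$.

**Lemma 3.1.** *For $u,v\in\Omega$,*
$$|z(v)-z(u)|+\sum_i\big|(x^i(v)-x^i(u))|_{t_i=1}\big|+|\lambda(v)-\lambda(u)|\le CM\omega .$$

*Proof.* Let $\Delta$ denote the difference between the quantities for $v$ and for $u$. We have $|\Delta z|\le C\sum_i\Lambda_i(|\Delta z|+\omega)$ and $M^2\omega\le CM\omega$. Lemma 2.1 therefore bounds the first term. The $i$th trace is at most $CA_i(|\Delta z|+\omega)\le CM\omega$.

Subtracting the integrated forms of (3.1) now gives
$$|\Delta\lambda|\le CM\omega+C\sum_i\int_{t_i}^1|\Delta\lambda|\,dt_i .$$
The reversed form of Lemma 2.1 completes the proof. ∎

Put $H^u(t,\zeta)=H(t,z(u)(t),\zeta,\lambda(u)(t))$ and $q(u)(t)=\nabla_\zeta H^u(t,u(t))$. The two residuals are
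$$r(u)(t)=\max_{\zeta\in U}q(u)(t)\cdot(u(t)-\zeta),\qquad \pi(u)(t)=H^u(t,u(t))-\min_{\zeta\in U}H^u(t,\zeta).\tag{3.2}$$
By the measurable selection theorem, the maximum and the minimum are attained by controls $\bar u\in\Omega$ and $\hat u\in\Omega$, respectively.

## 4. Representation of the increment

**Lemma 4.1.** *For $u,v\in\Omega$,*
$$\Big|J(v)-J(u)-\int_G[H^u(t,v)-H^u(t,u)]\,dt\Big|\le C\sum_i\|A_i\omega\|_2^2 .$$

*Proof.* Let $\lambda=\lambda(u)$. By A₃ and Lemma 3.1, $J(v)-J(u)$ differs by at most $C\|M\omega\|_2^2$ from $\sum_i\int(\lambda^i\cdot\Delta x^i)|_{t_i=1}\,dt^{(i)}$. Integration by parts turns this sum into
$$\int_G\big[H(t,z(v),v,\lambda)-H(t,z(u),u,\lambda)-H_z(t,z(u),u,\lambda)\cdot\Delta z\big]\,dt .$$
The integrand differs from $H^u(t,v)-H^u(t,u)$ by at most $C(\omega+M\omega)M\omega$. Finally, $\int\omega A_I\omega=\|A_I\omega\|_2^2\le\|A_i\omega\|_2^2$ whenever $i\in I$. ∎

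Thus $J'(u)(v-u)=\int q(u)\cdot(v-u)$. The identity $r(u)=0$ is equivalent to the necessary condition of [5],
$$J'(u)(v-u)\ge0\quad\text{for all }v\in\Omega.\tag{4.1}$$
The identity $\pi(u)=0$ is Pontryagin's principle, and it implies (4.1).

## 5. Local properties of the cost functional

By Lemmas 3.1 and 4.1, we can fix $L=L(K,d)\ge1$ such that, for all $u,v\in\Omega$ and $\zeta\in U$, we have $0\le r(u),\pi(u)\le L$ and
$$K|\nabla_\zeta H^u(t,\zeta)-\nabla_\zeta H^v(t,\zeta)|\le L\,M\omega(t),\tag{5.1}$$
$$|J(v)-J(u)|+\|r(v)-r(u)\|_1+\|\pi(v)-\pi(u)\|_1\le L\|\omega\|_1,\tag{5.2}$$
$$J(v)-J(u)\le\int q(u)\cdot(v-u)+\frac L2\|\omega\|_2^2,\tag{5.3}$$
$$J(v)-J(u)\le\int[H^u(t,v)-H^u(t,u)]+L\sum_i\|A_i\omega\|_2^2.\tag{5.4}$$

For $S\subset[d]$, an *$S$-slice* is a subset of $G$ obtained by fixing the variables $t_i$, $i\in S$. An *$S$-set* is a measurable union of $S$-slices. We write $\langle w\rangle_S=A_{[d]\setminus S}w$ for the mean of $w$ over each slice. For an $S$-set $T$, define
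$$\tau_{S,T}=L\sum_{I\cap S\ne\emptyset}A_I1_T .$$

**Lemma 5.1.** *Suppose that $u$ and $v$ agree outside the $S$-set $T$. On the $S$-slices on which they agree, $LM\omega\le\tau_{S,T}$. On these slices, $|r(u)-r(v)|$ and $|\pi(u)-\pi(v)|$ are also at most $\tau_{S,T}$.*

*Proof.* On such a slice $A_I\omega=0$ whenever $I\cap S=\emptyset$. For the other $I$, use $\omega\le1_T$. The second assertion follows from (5.1). ∎

Fix $p\in[2,\infty]$, $D\in\{d-1,d\}$ and $\delta\in(0,1]$. Put $\theta=1-1/p$ and
$$\kappa_D=1+\theta+\dots+\theta^{D-1}+2\theta^D.\tag{5.5}$$
Then $\kappa_D=p-(p-2)\theta^D$ for finite $p$, and $\kappa_D=D+2$ for $p=\infty$. In particular $\kappa_D\ge2$, and $\kappa_D<p$ if $p>2$.

For $0\le j\le D$ let
$$\delta_j=\delta^{\theta^j},\qquad \mu_j=\delta_0\cdots\delta_{j-1}\quad(\mu_0=1),\qquad \eta_j=\delta_D^2\,\mu_D/\mu_j .$$
Both $\delta_j$ and $\eta_j$ are nondecreasing in $j$. Using $\delta_{j+1}\delta_j^{1/p}=\delta_j$, we find
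$$\delta_j\mu_j^{1/p}=\delta,\qquad \eta_{j-1}/\eta_j=\delta_{j-1},\qquad \eta_0=\delta^{\kappa_D}.\tag{5.6}$$

Let $j=|S|\le D$ and $c\ge1$. An $S$-set $T$ is called *$c$-thin* if
$$|T|\le c\mu_j\qquad\text{and}\qquad A_i1_T\le c\delta_{j-1}\ \text{ for all }i\in S .$$
The set $G$ is a $1$-thin $\emptyset$-set. The constants $c$ add under unions of $S$-sets.

If $T$ is $c$-thin and $I$ meets $S$, then $A_I1_T$ is bounded by $c\delta_{j-1}$ and has integral at most $c\delta_{j-1}\mu_{j-1}$. Hence (5.6) gives
$$\|\tau_{S,T}\|_p\le2^dLc\,\delta.\tag{5.7}$$

**Lemma 5.2.** *Let $T$ be a $c$-thin $S$-set, and let $S\subset W\subset[d]$ with $|W|\le D$. Suppose that $\psi\ge0$ depends only on $(t_i)_{i\in W}$, vanishes outside $T$, and satisfies $\langle\psi^2\rangle_S\le\eta_{|S|}$. For $S\subsetneq S'\subset W$ put*
$$T(\psi,S')=\Big\{\langle\psi^2\rangle_{S'}>\eta_{|S'|}\ \text{ and }\ \langle\psi^2\rangle_{S'\setminus\{i\}}\le\eta_{|S'|-1}\text{ for all }i\in S'\setminus S\Big\}.$$
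*Then each $T(\psi,S')$ is a $c$-thin $S'$-set, these sets cover $\{\psi>\delta_D\}$, and $\|\min(\psi,\delta_D)\|_p\le c\delta$.*

*Proof.* We have $\int\psi^2\le c\mu_{|S|}\eta_{|S|}=c\delta_D^2\mu_D$. Interpolation and (5.6) give the last assertion.

Let $j=|S'|$ and $T'=T(\psi,S')$. Chebyshev's inequality gives $|T'|\le c\mu_j$. Since $T'\subset T$, for $i\in S$ we have $A_i1_{T'}\le c\delta_{|S|-1}\le c\delta_{j-1}$. Now let $i\in S'\setminus S$. On a line in direction $i$ that meets $T'$,
$$A_i\langle\psi^2\rangle_{S'}=\langle\psi^2\rangle_{S'\setminus\{i\}}\le\eta_{j-1}.$$
Therefore $A_i1_{T'}\le\eta_{j-1}/\eta_j=\delta_{j-1}$, and $T'$ is $c$-thin.

If $\psi(t)>\delta_D$, the inequality $\langle\psi^2\rangle_{S'}(t)>\eta_{|S'|}$ holds for $S'=W$ and fails for $S'=S$. Take a minimal $S'$ between $S$ and $W$ for which it holds. Then $t\in T(\psi,S')$. ∎

## 6. The algorithm

There are two versions. In the *gradient version* we set $D=d$ and $R=r$. In the *needle version* we set $D=d-1$ and $R=\pi$. Both use the numbers $p$ and $L$.

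We first describe a *phase* on an $S$-set $T$. Put $\tau=\tau_{S,T}$, and start with the active set $F=T$. Slices are retired from $F$ as described below, and the phase ends as soon as $F$ is null. Recorded functions are taken to be zero outside $T$.

*Gradient phase.* Repeat the following.

1. Compute $\psi=(r(u)-\tau)_+$. Retire the active slices on which $\langle\psi^2\rangle_S\le\eta_{|S|}$, and record $\psi$ on them.
2. If $F$ is not null, make the step
$$u\leftarrow u+L^{-1}\psi\,1_F\,(\bar u-u).\tag{6.1}$$

The new control is admissible because $0\le\psi\le L$.

*Needle phase.* Divide $G$ into cubes of side $\delta$, and repeat the following.

1. Start with $E=\emptyset$ and visit the cubes in turn. In each cube, add to $E$ all points of $F$ at which
$$\pi(u)>\tau+2dL\delta+4L\sum_{i=1}^dA_i1_E,\tag{6.2}$$
where $E$ on the right is the set collected from the earlier cubes.
2. Make the step $u\leftarrow\hat u$ on $E$, leaving $u$ unchanged elsewhere.
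3. Retire the active slices on which $\sum_{i\notin S}\langle(A_i1_E)^2\rangle_S\le\eta_{|S|}$. Record on them the functions $\psi_I=A_I1_E$ for all nonempty $I\subset[d]\setminus S$.

Every recorded function satisfies the conditions on $\psi$ in Lemma 5.2. In the gradient version we take $W=[d]$. In the needle version we take $W=[d]\setminus I$ and use Jensen's inequality.

The full algorithm is as follows.

**Step 1.** Choose $u^0\in\Omega$ and set $\delta=1$.

**Step 2.** Set $T_\emptyset=G$ and $T_S=\emptyset$ for $S\neq\emptyset$.

**Step 3.** Go through the sets $S\subset[d]$ with $|S|\le D$ in order of nondecreasing cardinality. For each $S$, run a phase on $T_S$. Then, for each function $\psi$ recorded in that phase and each $S'$ with $S\subsetneq S'\subset W$, add $T(\psi,S')$ to $T_{S'}$.

**Step 4.** Halve $\delta$ and return to Step 2.

One execution of Steps 2 and 3 is a *round*. For $d=2$, a gradient round treats the whole square, then exceptional lines in each of the two directions, and then exceptional points.

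Let $u^k$ be the control after $k$ steps, that is, $k$ updates of $u$. Each step requires one solution of (2.1) and (3.1). If $R(u^k)=0$, we regard the round as finished, stop, and continue the sequence by repetition.

**Lemma 6.1.** *No step increases $J$, and a phase on an $S$-set has at most $2L^2/\eta_{|S|}$ steps. At the end of the phase,*
$$R(u)\le C\Big(\delta+\tau+\sum\psi\Big)\quad\text{on }T,\tag{6.3}$$
*where the sum is over the recorded functions.*

*Proof.* Consider a step from $u$ to $u^+$ with active set $F$. Let $F'\subset F$ be an $S$-set, and let $y\in\Omega$ agree with $u$ on $F'$ and outside $T$. Define $y^+=u^+$ on $F'$ and $y^+=y$ elsewhere. We estimate $J(y^+)-J(y)$.

In the gradient version, (5.1) and Lemma 5.1 give $q(y)\cdot(\bar u-u)\le-r(u)+\tau$ on $F'$. By (5.3),
$$J(y^+)-J(y)\le-\frac1{2L}\int_{F'}\psi^2.\tag{6.4}$$

In the needle version we similarly have $H^y(t,\hat u)-H^y(t,u)\le-\pi(u)+\tau$ on $F'$. Put $E'=E\cap F'$. Let $E'_l$ be the part of $E'$ in the $l$th cube, and $E_{<l}$ the part of $E$ in the earlier cubes. Since $A_i1_{E'_l}\le\delta$, expanding the square gives
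$$\|A_i1_{E'}\|_2^2\le\sum_l\int_{E'_l}\big(2A_i1_{E_{<l}}+\delta\big).$$
By (6.2), it follows that $2L\sum_i\|A_i1_{E'}\|_2^2\le\int_{E'}(\pi(u)-\tau)$. Hence (5.4) yields
$$J(y^+)-J(y)\le-L\sum_i\|A_i1_{E'}\|_2^2\le-L\int_{F'}\sum_{i\notin S}(A_i1_E)^2.\tag{6.5}$$

Taking $F'=F$ and $y=u$ shows that $J$ does not increase in either version.

Suppose now that the phase has an $n$th step. Let $F'$ be the active set at that step, so that $|F'|>0$. For $0\le l\le n$, let $y^l$ equal the $l$th control of the phase on $F'$, and the initial control of the phase elsewhere. By (5.2), $|J(y^l)-J(y^0)|\le L|F'|$.

No slice of $F'$ is retired before the $n$th step. In the gradient version, summing (6.4) along the $y^l$ therefore gives $n\eta_{|S|}|F'|/(2L)\le L|F'|$. In the needle version, (6.5) gives $(n-1)L\eta_{|S|}|F'|\le L|F'|$. In both cases $n\le2L^2/\eta_{|S|}$.

It remains to prove (6.3). When a slice is retired in a gradient phase, $r\le\tau+\psi$ on it. In a needle step, $u^+$ minimizes $H^u$ on $E$, while (6.2) fails on $F\setminus E$. By (5.1), we have on $F$
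$$\pi(u^+)\le\tau+2dL\delta+5LM1_E\le6\tau+2dL\delta+5L\sum_{\emptyset\ne I\subset[d]\setminus S}A_I1_E.\tag{6.6}$$
By Lemma 5.1, the rest of the phase changes the residual on a retired slice by at most $\tau$. This proves (6.3). ∎

**Lemma 6.2.** *A round has at most $2^{d+1}L^2\delta^{-\kappa_D}$ steps, and it ends with $\|R(u)\|_p\le C\delta$.*

*Proof.* The count follows from Lemma 6.1, because there are at most $2^d$ phases and $\eta_{|S|}\ge\delta^{\kappa_D}$.

By Lemma 5.2 and induction on $|S|$, every $T_S$ is $C$-thin. Given $t\in G$, let $S$ be the last index in Step 3 for which $t\in T_S$. Each function recorded in that phase satisfies $\psi(t)\le\delta_D$, since otherwise $t$ would belong to a later $T_{S'}$. By Lemma 5.1, a later phase $S'$ changes the residual at $t$ by at most $\tau_{S',T_{S'}}(t)$. Thus (6.3) gives, at the end of the round,
$$R(u)\le C\Big(\delta+\sum_S\tau_{S,T_S}+\sum\min(\psi,\delta_D)\Big),$$
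where the last sum is over all functions recorded in the round. There are at most $C$ terms. Each has $L_p$ norm at most $C\delta$, by (5.7) and Lemma 5.2. ∎

We can now prove the main result.

**Theorem 6.1.** *Assume A₁–A₃, and let $2\le p\le\infty$ and $u^0\in\Omega$. Let $\{u^k\}$ be generated by the gradient version ($R=r$, $D=d$) or the needle version ($R=\pi$, $D=d-1$). Let $\tilde u^k$ be the last of $u^0,\dots,u^k$ with which a round ended, or $u^0$ if there is none. Then:*

*(a) For all $k\ge1$,*
$$\|R(\tilde u^k)\|_p\le C\,k^{-1/\kappa_D},$$
*where $C$ depends only on $K$ and $d$.*

*(b) $J(u^k)$ is nonincreasing, and $\|R(u^k)\|_1\to0$ along the whole sequence.*

*(c) Every $L_1$ accumulation point of $\{u^k\}$ satisfies (4.1). In the needle version it satisfies Pontryagin's principle.*

*Proof.* (a) The rounds with $\delta=1,\dots,2^{-l}$ take at most $C_12^{l\kappa_D}$ steps in all, where $C_1=2^{d+2}L^2$. For $k\ge C_1$, take the largest $l$ for which this number is at most $k$. Lemma 6.2 gives
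$$\|R(\tilde u^k)\|_p\le C2^{-l}\le2C(C_1/k)^{1/\kappa_D}.$$
For $k<C_1$, use $R\le L$.

(b) Monotonicity is part of Lemma 6.1, and $J$ is bounded by (5.2). We may suppose that the algorithm does not stop. By Lemma 6.2 it then makes infinitely many steps, and the current value of $\delta$ tends to zero.

In the phase $S=\emptyset$ we have $\tau=0$ and $F=G$. A step of this phase satisfies
$$\|R(u^k)\|_1\le C\delta+C\big(J(u^k)-J(u^{k+1})\big)^{1/2}.$$
In the gradient version this follows from (6.4). In the needle version it follows from (6.5), (6.6) and (5.2), since $|E|\le\|A_i1_E\|_2$.

At the end of this phase $\|R\|_1\le C\delta$, by (6.3) and $\eta_0\le\delta^2$. The remaining phases of the round alter the control only on a set of measure at most $C\delta$. By (5.2), the bound $\|R\|_1\le C\delta$ persists throughout them. This proves (b).

(c) This follows from (b) and (5.2). ∎

## 7. Sharpness of the rates

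We first show that the algorithm of [5] does not satisfy Theorem 6.1(a) for any $p>2$.

**Example 7.1.** Let $d=2$, let $U$ be the unit disc, and let $B=\operatorname{diag}(2,1)$. Take $f^1=-\frac12u\cdot Bu$, $f^2=0$, $P^1=x^1$, $P^2=0$ and zero boundary data. Since $J$ is concave, the Armijo rule accepts the unit step, and $u^{k+1}=Bu^k/|Bu^k|$.

If $u^0(t)$ is the unit vector along $(\sigma(t),1)$, then $u^k(t)$ is the unit vector along $(2^k\sigma(t),1)$. The residual $r=|Bu|-u\cdot Bu$ is at least an absolute constant $c>0$ wherever $2^k\sigma\in[\frac12,1]$.

For $\sigma=t_1$ we obtain $\|r(u^k)\|_\infty\ge c$ for every $k$. For $\sigma=2^{-\lfloor Nt_1\rfloor}$ we obtain $\|r(u^k)\|_p\ge cN^{-1/p}$ for every $k<N$.

We now consider arbitrary methods. Given $u\in\Omega$, the *first order oracle* returns $J(u)$, $z(u)$ and $\lambda(u)$, together with the values and first derivatives of $f$ and the $P^i$ along the trajectory. The *Hamiltonian oracle* also returns $f$ and its first derivatives at $(t,z(u)(t),\zeta)$ for all $\zeta\in U$. The gradient version uses the first oracle, and the needle version uses the second.

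A *deterministic method* knows $K$, $U$, the dimensions and the boundary data. It chooses each query as an arbitrary function of the earlier answers. Its output is counted as a query.

**Theorem 7.1.** *For each $d\ge2$ there are constants $K_0,c_0>0$ with the following property. Let $2\le p\le\infty$ and $N\ge1$. Take $(R,D)=(r,d)$ for the first order oracle, and $(R,D)=(\pi,d-1)$ for the Hamiltonian oracle. For suitable dimensions of the state and the control, and for every deterministic method, there is a problem satisfying A₁–A₃ with $K=K_0$ on which the first $N$ queries satisfy*
$$\|R(u^k)\|_p\ge c_0N^{-1/\kappa_D},\qquad 1\le k\le N .$$

We construct the problem on $[-1,2]^d$. Rescaling to the unit cube changes $K$ and the residual norms only by factors bounded above and below in terms of $d$.

**Scales.** For an integer $n\ge2^{2^D}$ put
$$n_0=n,\qquad n_j=\lfloor n_{j-1}^{\theta}\rfloor\quad(0<j<D),\qquad n_D=\lfloor n_{D-1}^{2\theta}\rfloor,$$
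$$a_j=1/n_j\quad(j<D),\qquad a_D=a_{D+1}=n_D^{-1/2}.$$
Since $\frac12\le\theta\le1$, all $n_j$ are at least $2$, and $a_{j+1}\ge a_j^\theta$ for $j<D$. For $0\le j\le D$ we therefore have
$$a_j\le a_{j+1},\qquad n_ja_{j+1}^2\le4,\qquad a_j(a_0\cdots a_{j-1})^{1/p}\ge a_0.\tag{7.1}$$

**Links.** Fix smooth nondecreasing functions $h$ and $\chi$ such that:

- $h=0$ on $(-\infty,\frac12]$ and $h=1$ on $[\frac34,\infty)$;
- $\chi=0$ on $(-\infty,-2]$, $\chi'\ge1$ on $[-1,1]$, and $\chi$ is constant on $[2,\infty)$.

For an *input* $c\in[0,1]$ and $\xi\in\mathbb R$ define the *link*
$$\Gamma_j(c,\xi)=-\int_0^\xi\min\{|s|,\,a_{j+1},\,(2a_{j+1}-s)_+\}\,ds-a_j^2\,c\,\chi(\xi/a_j).$$
It is nonincreasing in both arguments, and
$$\partial_\xi\Gamma_j(c,\xi)=0\ \text{ if }\xi\ge2a_{j+1},\qquad \partial_\xi\Gamma_j(1,\xi)\le-a_j\ \text{ if }\xi\le a_{j+1}.\tag{7.2}$$
The last inequality comes from the second term when $|\xi|\le a_j$, and from the integral otherwise.

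**The cost.** Let $U$ be the ball of radius $5$ about the origin of $\mathbb R^m$, where $m=N+\max_jn_j$. For $0\le j\le D$ and $t\in[0,1)^j$ put
$$v^j(t)=\int_{[-1,0)^{d-j}}u(t,s)\,ds .$$
A product with no factors is a point of measure one. Thus $v^0$ is a single vector, and $v^d=u$ on $[0,1)^d$.

Let $e^j_1(t),\dots,e^j_{n_j}(t)$ be measurable orthonormal vectors in $\mathbb R^m$, to be chosen later, and put $\xi^j_i=e^j_i\cdot v^j$. Define $X^j:[0,1)^j\to[0,1]$ by
$$X^D=a_D^2\sum_{i=1}^{n_D}h(\xi^D_i/a_D),\qquad X^j=\int_0^1X^{j+1}\,dt_{j+1}\quad(j<D).$$
For $t\in[0,1)^j$ and $l<j$, let $i_l=i_l(t)$ be the integer with $(i_l-1)a_l\le t_{l+1}<i_la_l$. The inputs are
$$c^0_1=1,\qquad c^j_1=h\big(\xi^{j-1}_{i_{j-1}}/a_j\big)\quad(j\ge1),$$
and, for $i\ge2$,
$$c^j_i=h(X^j/a_j-i+2)\quad(j<D),\qquad c^D_i=h(\xi^D_{i-1}/a_D).$$
The cost is
$$J(u)=\sum_{j=0}^D\int_{[0,1)^j}\ell_j,\qquad \ell_j=\sum_{i=1}^{n_j}\Gamma_j(c^j_i,\xi^j_i).\tag{7.3}$$
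Thus a link of level $j<D$ starts chains of level $j+1$, and the progress of those chains starts the next link of level $j$.

**Lemma 7.1.** *The functional (7.3) is the cost of a problem of the form (2.1)–(2.2) satisfying A₁–A₃, with $K$ depending only on $d$. If $D=d-1$, the control enters $f$ only through an additive linear term that does not involve the $e^j_i$.*

*Proof.* With zero boundary data, introduce states by
$$\frac{\partial V^{i-1}}{\partial t_i}=1_{\{t_i<0\}}V^i\quad(1\le i\le d),\qquad \frac{\partial Y^{i-1}}{\partial t_i}=1_{\{0\le t_i<1\}}Y^i\quad(1\le i\le D).$$
Here $V^d$ stands for $u$. The symbol $Y^D$ stands for $a_D^2\sum_ih(e^D_i\cdot V^D/a_D)$ when $(t_1,\dots,t_D)\in[0,1)^D$, and for zero otherwise.

On the cube $Q_j=[0,1)^j\times[1,2]^{d-j}$ we have $V^j=v^j$ and $Y^j=X^j$, and also $V^{j-1}=v^{j-1}$ if $j\ge1$. Express $\ell_j$ in these variables, and add a state $Z$ with
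$$\partial Z/\partial t_1=\sum_j1_{Q_j}\ell_j .$$
Taking $P^1=Z$ and the other $P^i$ equal to zero gives (7.3). The assertion about $D=d-1$ is clear from these equations.

It remains to bound the derivatives of $\ell_j$ and $Y^D$. Their scalar arguments are orthonormal linear functionals of $(z,u)$. The sum of the integral terms in $\ell_j$ has a $1$-Lipschitz gradient, of squared norm at most $n_ja_{j+1}^2\le4$.

Each term $a_j^2c^j_i\chi(\xi^j_i/a_j)$ depends on at most two arguments. Its first derivatives are $O(a_j)$ and its second derivatives are $O(1)$. Each argument other than $Y^j$ occurs in at most two such terms. The intervals of $Y^j$ on which the different $c^j_i$ vary are disjoint. The sum of these terms therefore has a gradient of squared norm $O(n_ja_j^2)=O(1)$. Its Hessian has bounded entries, with at most three nonzero entries in each row, so it has bounded operator norm. The same reasoning applies to $Y^D$, whose Hessian is diagonal. ∎

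For $D=d-1$ it follows that $\pi=r$, and that the two oracles give the same information. It therefore suffices to treat $r$ and the first order oracle, for both values of $D$.

**Lemma 7.2.** *If $\|r(u)\|_p\le2^{-D-1}a_0$, then $\xi^0_n>0$.*

*Proof.* The $v^j$ are averages of $u$ within the disjoint cubes $[0,1)^j\times[-1,0)^{d-j}$. On the $j$th cube, therefore, $q(u)=-\sum_ig^j_ie^j_i$, where the $g^j_i$ depend only on $t_1,\dots,t_j$.

Outside its own link, $\xi^j_i$ enters $J$ only through $h(\xi^j_i/a_{j+1})$, and $J$ is nonincreasing in this quantity. Hence $g^j_i$ equals $-\partial_\xi\Gamma_j(c^j_i,\xi^j_i)$ plus a nonnegative multiple of $h'(\xi^j_i/a_{j+1})$. In particular $g^j_i\ge0$, and $g^j_i=0$ when $\xi^j_i\ge2a_{j+1}$.

The mean of $r=q\cdot u+5|q|$ over the last $d-j$ variables of this cube is thus
$$5|g^j|-\sum_ig^j_i\xi^j_i\ge\big(5-2a_{j+1}\sqrt{n_j}\big)|g^j|\ge|g^j| .$$
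Let $B_j=\{t\in[0,1)^j:|g^j(t)|\ge a_j\}$. The inequalities of Jensen and Chebyshev, with (7.1) and $p\ge2$, give
$$|B_j|\le4^{-D-1}a_0\cdots a_{j-1}.\tag{7.4}$$
For $p=\infty$ the set $B_j$ is null. By (7.2),
$$t\notin B_j\ \text{ and }\ c^j_i(t)=1\quad\Longrightarrow\quad\xi^j_i(t)>a_{j+1}.\tag{7.5}$$

Define
$$b_D=1_{B_D},\qquad b_j=1_{B_j}+\frac4{a_j}\int_0^1b_{j+1}\,dt_{j+1}\quad(j<D).$$
By (7.4), $b_0\le4^{-D-1}\sum_{j=0}^D4^j<1$. We prove the following claim by downward induction on $j$.

*Wherever $c^j_1=1$, we have $1-X^j\le b_j$. If in addition $b_j<1$, then $\xi^j_i>a_{j+1}$ for all $i$.*

Since $X^j\ge0$, only points with $b_j<1$ need attention, and these lie outside $B_j$. For $j=D$, repeated use of (7.5) gives $\xi^D_i>a_D$ for all $i$. Hence $X^D=1$.

Let $j<D$, and suppose that $c^j_1=\dots=c^j_i=1$. By (7.5), $c^{j+1}_1=1$ for $t_{j+1}<ia_j$. The induction hypothesis gives
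$$X^j\ge ia_j-\int_0^1b_{j+1}\,dt_{j+1}\ge\big(i-\tfrac14\big)a_j .$$
If $i<n_j$, this implies $c^j_{i+1}=1$. Thus all the inputs equal $1$, and (7.5) applies to every $i$. The first inequality with $i=n_j$ gives $1-X^j\le b_j$. This proves the claim, and the case $j=0$ proves the lemma. ∎

Put $\nu_j=\lfloor n_j/2\rfloor$. At a point $t\in[0,1)^j$, give the $i$th link of level $j$ the *address* $(i_0(t),\dots,i_{j-1}(t),i)$. Define the *rank* of an address by
$$\operatorname{rk}(i_0,\dots,i_j)=1+\sum_{l=0}^j(i_l-1)\,\nu_{l+1}\cdots\nu_D .$$
The quantities $e^j_i$, $\xi^j_i$ and $c^j_i$, and the summands of $Y^D$, receive the rank of the corresponding link.

**Lemma 7.3.** *Let $k\ge1$. If all coordinates $\xi^j_i$ of rank at least $k$ vanish, then all inputs of rank greater than $k$ vanish.*

*Proof.* Consider an input $c^j_i$ of rank greater than $k$. It is not $c^0_1$, which has rank $1$. If $i=1$, it depends on a coordinate of the same rank. If $j=D$ and $i\ge2$, it depends on a coordinate of rank one less. In both cases it equals $h(0)=0$.

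Now let $j<D$ and $i\ge2$. Then $X^j$ is the mean of $h(\xi^D_{i_D}/a_D)$ over $t_{j+1},\dots,t_D$ and $i_D\in\{1,\dots,n_D\}$. The coordinates with $i_j\ge i$ have rank at least that of $c^j_i$. So do those with $i_j=i-1$ and $i_{j+1}>\nu_{j+1}$. All of these vanish, so
$$X^j\le(i-2)a_j+a_j\,\nu_{j+1}/n_{j+1}\le\big(i-\tfrac32\big)a_j .$$
Hence $c^j_i=0$. ∎

*Proof of Theorem 7.1.* We choose the vectors $e^j_i$ while the method runs. After receiving the query $u^k$, choose the vectors of rank $k$. At each point $t$, take $e^j_i(t)$ to be a unit vector orthogonal to:

- the values $v^j(t)$ arising from $u^1,\dots,u^k$;
- the vectors $e^j_{i'}(t)$ already chosen.

This is possible because $m=N+\max_jn_j$. The Gram–Schmidt process applied to the standard basis gives a measurable choice. After the $N$th query, choose all remaining vectors in the same way, using all $N$ queries.

Answer the $k$th query with the problem of Lemma 7.1 from which all links, and all summands of $Y^D$, of rank greater than $k$ have been deleted. This truncated problem involves only vectors that have already been chosen.

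These answers are correct for the completed problem. Indeed, at $u^k$ all its coordinates of rank at least $k$ vanish. By Lemma 7.3, each deleted link has $\xi=0$ and $c=0$. Now $\Gamma_j(0,0)=\partial_\xi\Gamma_j(0,0)=0$, and $h'=0$ wherever $h=0$. Thus all deleted terms vanish along the trajectory, together with their first derivatives. By uniqueness for (2.1) and (3.1), the truncated and completed problems give the same answer.

The rank of $\xi^0_n$ is
$$1+(n-1)\nu_1\cdots\nu_D\ge c\,n^{1+\theta+\dots+\theta^{D-1}+2\theta^D}=c\,n^{\kappa_D},$$
where $c>0$ depends only on $d$. Take $n=\max\{2^{2^D},\lceil(N/c)^{1/\kappa_D}\rceil\}$. Then this rank is at least $N$, so $\xi^0_n=0$ at each of the first $N$ queries. By Lemma 7.2,
$$\|r(u^k)\|_p>2^{-D-1}/n\ge c_0N^{-1/\kappa_D},\qquad1\le k\le N.\qquad∎$$

**Remark.** Theorems 6.1 and 7.1 show that, for fixed $d$ and $K\ge K_0$, a deterministic method needs on the order of $\varepsilon^{-\kappa_D}$ state and adjoint solutions to reach $\|R\|_p\le\varepsilon$ in the worst case, and that this many suffice. As in [5], these solutions, the integrals and the pointwise minimizations are taken to be exact. The problems in Theorem 7.1 have dimensions that grow with $N$, and their data are only measurable in $t$. The theorem does not exclude faster rates in fixed dimension, for smoother data, or for randomized methods.
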